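# Geometric convergence of the fully complex backpropagation algorithm to a global minimum

Claude

*Autonomous unpublished manuscript*

**Abstract** The fully complex backpropagation algorithm (FCBPA) is known to converge to a stationary point when its weights stay bounded. We show that, for a wide hidden layer, boundedness forces much more. For every choice of desired outputs, and outside a set of initial values of exponentially small relative volume, the error decreases geometrically from the first iteration and the weights converge to a global minimizer. We give quantitative bounds for the rate, the width and the learning rate. The result holds in the mean-field scaling, where hidden nodes may travel far from their initial values, and it is false for real-valued networks. For entire activations and a linear output node, it suffices that a fixed positive fraction of the hidden nodes be bounded.

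**Keywords** Complex-valued neural networks · Fully complex backpropagation algorithm · Global minimum · Convergence rate · Volume preservation

## Introduction

Fully complex-valued neural networks use holomorphic activation functions (Kim and Adali 2003) and are commonly trained by FCBPA, the gradient method in Wirtinger form. The basic convergence theorem is due to Zhang et al. (2014). It states that if the weights are bounded and the learning rate is small, then the error is monotone and the gradient tends to zero. If there are only finitely many stationary points, the weights converge as well. Xu et al. (2015) dispensed with the requirement that the activations have real Taylor coefficients. The finiteness assumption can be removed by the Łojasiewicz inequality (Absil et al. 2005; Ibragimov and Jentzen 2026).

These theorems do not say whether the network fits the samples, or after how many iterations. Strict saddle points are almost surely avoided (Lee et al. 2016), but escaping them can take exponential time (Du et al. 2017), and degenerate saddles and local minima remain. Liu (2021) excluded spurious local minima for complex networks with quadratic activation. Wang (2026) obtained a contraction of the error from almost every initial value, with a factor that depends on the iterate and is not bounded away from one.

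For wide real networks, geometric convergence is known in the lazy regime, where the features barely change (Du et al. 2019; Chizat et al. 2019). Less is known in the mean-field scaling, where they do change. The general results there either add noise (Mei et al. 2018) or assume that the infinite-width flow converges from a sufficiently spread initial distribution, and then identify its limit without a rate (Chizat and Bach 2018; Petit et al. 2026). Geometric rates are known under structural restrictions, such as linearly independent inputs with fixed output weights (Chen et al. 2022) or a linear activation (Zhang and Peyré 2026).

This paper treats the unmodified FCBPA in the mean-field scaling. Its contributions are as follows.

- For a wide network with bounded weights, convergence to a stationary point is improved to geometric convergence to a global minimizer. The desired outputs are arbitrary. With a linear output node, so are the inputs and the holomorphic hidden activation.
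- The estimates are non-asymptotic. After a random perturbation of size $r$ of an arbitrary initial value, the required width and number of iterations are polynomial in $1/r$.
- For entire activations and a linear output node, boundedness is required of only a fraction of the hidden nodes.
- An example shows that both theorems fail over the real numbers.

The starting point is the classical fact that the gradient flow of the real part of a holomorphic function is Hamiltonian, and hence preserves volume (see, e.g., Witten 2011). The error function is not of this form, but its Hessian differs from a traceless one by an operator whose rank does not grow with the width. Training therefore contracts volume slowly, whereas the weights with degenerate features occupy a volume exponentially small in the width. A related change-of-measure idea is used by Tsipory et al. (2026) to carry kernel bounds from the initialization along training. The step from a lower bound on a Gram matrix to geometric convergence is standard (Polyak 1963; Du et al. 2019).

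The next section fixes the notation. The theorems are stated in "Main results" and proved in "Proofs". "An example" compares the real and complex algorithms, and "Conclusion" records what remains open.

## Network structure and FCBPA

The network has $p$ input nodes, $q$ hidden nodes and one output node. The training samples are $(\mathbf z^k,d_k)\in\mathbb C^p\times\mathbb C$, $k=1,\dots,K$. Hidden node $l$ has output weight $a_l\in\mathbb C$ and input weights $\mathbf v_l\in\mathbb C^p$. We write $\theta_l=(a_l,\mathbf v_l)$, $\mathbf w=(\theta_1,\dots,\theta_q)$ and $\|\mathbf w\|_*=q^{-1/2}\|\mathbf w\|$.

Let $f$ be the hidden activation, and write the output activation as $g(t)=G(t/q)$. Both $f$ and $G$ are holomorphic on discs centered at $0$. Keeping $G$ fixed as $q$ grows is the mean-field scaling. With the bilinear dot product, put

$$\mathbf f(\mathbf v)=\big(f(\mathbf v\cdot\mathbf z^k)\big)_{k=1}^K,\qquad \Phi(\theta)=a\,\mathbf f(\mathbf v),\qquad \mathbf x(\mathbf w)=\frac1q\sum_{l=1}^q\Phi(\theta_l). \tag{1}$$

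The error function is

$$E(\mathbf w)=\sum_{k=1}^K|G(x_k)-d_k|^2. \tag{2}$$

Let $u_k=(G(x_k)-d_k)\overline{G'(x_k)}$. By the Wirtinger chain rule, the vector $\mathbf h=q\nabla_{\overline{\mathbf w}}E$ has blocks

$$\mathbf h_l(\mathbf w)=\Phi'(\theta_l)^H\mathbf u,\qquad l=1,\dots,q. \tag{3}$$

FCBPA with learning rate $\eta=q\tau$ is

$$\mathbf w^{n+1}=T(\mathbf w^n),\qquad T(\mathbf w)=\mathbf w-\eta\nabla_{\overline{\mathbf w}}E(\mathbf w)=\mathbf w-\tau\mathbf h(\mathbf w). \tag{4}$$

Let $\mathcal V\subset\mathbb C^K$ be the span of the vectors $\mathbf f(\mathbf v)$. By the identity theorem, it is enough to let $\mathbf v$ range over any nonempty open set. We exclude the trivial case $\mathcal V=\{0\}$. Let $P$ be the orthogonal projection onto $\mathcal V$ and $\mathbb S$ the unit sphere of $\mathcal V$.

The columns of $\Phi'$ lie in $\mathcal V$, so $\mathbf u$ may be replaced by $P\mathbf u$ in (3). The first entry of $\mathbf h_l$ is then $\mathbf f(\mathbf v_l)^HP\mathbf u$. Hence

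$$\|\mathbf h\|_*^2\ge\Lambda(\mathbf w)\|P\mathbf u\|^2,\qquad\text{where}\quad \Lambda(\mathbf w)=\min_{\xi\in\mathbb S}\frac1q\sum_{l=1}^q|\xi^H\mathbf f(\mathbf v_l)|^2. \tag{5}$$

## Main results

Fix positive constants $c_0,\dots,c_3$ with $\|\mathbf z^k\|\le c_0$ and $|d_k|\le c_0$ for all $k$. Define

$$B=\{\mathbf v:\|\mathbf v\|\le c_1,\ |\mathbf v\cdot\mathbf z^k|\le c_2\text{ for all }k\},\qquad \mathcal B=\{|a|\le c_1\}\times B,$$

$$\Omega=\{\mathbf w\in\mathcal B^q:|x_k(\mathbf w)|\le c_3\text{ for all }k\}.$$

We use the following assumptions.

**(A1)** $\mathbf w^n\in\Omega$ for all $n\ge0$.

**(A2)** The discs on which $f$ and $G$ are holomorphic have radii larger than $c_2$ and $c_3$, respectively.

**(A3)** Either $G(t)=t$, or else $\mathcal V=\mathbb C^K$ and $G'$ has no zero in $|t|\le c_3$.

*Remark 1* (A1) and (A2) are the boundedness and analyticity assumptions of Zhang et al. (2014), except that the output weights are bounded individually and the Taylor coefficients may be complex. Their assumption of finitely many stationary points is not used. The equality $\mathcal V=\mathbb C^K$ holds, for instance, for $f=\exp$ with distinct inputs, and for $f=\sin$ with nonzero inputs that are distinct up to sign. The condition on $G'$ holds for $\sin$ and $\tanh$ when $c_3<\pi/2$.

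Put $E^\star=\operatorname{dist}(\mathbf d,\mathcal V)^2$ and $\mathcal E=E-E^\star$. Under (A3) we have $\mathcal E\ge0$ everywhere, and $E^\star=0$ if $\mathcal V=\mathbb C^K$. The conditioning of the inputs is measured by

$$\sigma=\min_{\xi\in\mathbb S}\max_{\mathbf v\in B}|\xi^H\mathbf f(\mathbf v)|,\qquad \Gamma=2+K+\sigma^{-1}. \tag{6}$$

By compactness, $\sigma>0$. Moreover, $\sigma^2$ is at least the smallest eigenvalue on $\mathcal V$ of the Gram matrix $\int\mathbf f\mathbf f^H d\nu$, for any probability measure $\nu$ on $B$. We write $\operatorname{vol}$ for Lebesgue measure.

**Theorem 1** *Let (A2) and (A3) hold. There is a constant $C_0$, depending only on $f,G,c_0,\dots,c_3$, with the following property. Let $0<\delta\le1/2$ and*

$$\lambda=(\delta/p)^{C_0\log\Gamma},\qquad q\ge\lambda^{-2},\qquad 0<\tau\le\lambda^2. \tag{7}$$

*Then there is a Borel set $\mathcal N$ with $\operatorname{vol}\mathcal N\le\delta^q\operatorname{vol}(\mathcal B^q)$ such that every sequence (4) that starts outside $\mathcal N$ and satisfies (A1) has the following properties.*

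*(a) The error contracts at every step:*

$$E(\mathbf w^{n+1})-E^\star\le(1-\lambda\tau)\big(E(\mathbf w^n)-E^\star\big),\qquad n=0,1,\dots \tag{8}$$

*(b) Its limit is the global minimum:*

$$\lim_{n\to\infty}E(\mathbf w^n)=E^\star=\min E. \tag{9}$$

*(c) Weak convergence is geometric:*

$$\|\nabla_{\overline{\mathbf w}}E(\mathbf w^n)\|\le(1-\lambda\tau)^{n/2}. \tag{10}$$

*(d) Strong convergence is geometric: for some global minimizer $\mathbf w^\star$,*

$$\max_l\|\theta_l^n-\theta_l^\star\|\le\lambda^{-2}(1-\lambda\tau)^{n/2}. \tag{11}$$

*Without (A1), inequality (8) still holds whenever $\mathbf w^0\notin\mathcal N$ and $\mathbf w^0,\dots,\mathbf w^{n+1}\in\Omega$.*

*Remark 2* Take any initial value, even a stationary point, and perturb its weights independently and uniformly in discs of radius $r\le c_1$. With $\delta=\frac12(r/c_1)^{2p+2}$, the probability of landing in $\mathcal N$ is at most $2^{-q}$. For $\tau=\lambda^2$, the excess error $\mathcal E$ is reduced by a factor $\varepsilon$ within $\lceil\lambda^{-3}\log(1/\varepsilon)\rceil$ iterations. For fixed samples, $\lambda^{-1}$ is polynomial in $1/r$. For fixed $p$ and $r$, it is polynomial in $K$ and $1/\sigma$.

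The second theorem replaces (A1) by a much weaker condition, in which $\beta\in(0,1]$ is arbitrary.

**(A1′)** For each $n$, at least $\beta q$ of the nodes satisfy $\|\theta_l^n\|\le c_1$.

These nodes may change with $n$. Thus a bound on $\|\mathbf w^n\|_*$ implies (A1′) for suitable $\beta$ and $c_1$.

**Theorem 2** *Let $f$ be entire, let $G(t)=t$, and let $\mu$ be a probability measure on $\mathbb C^{p+1}$ with a density. There is $\lambda>0$, depending only on $f$, the inputs, $\mu$, $\beta$ and $c_1$, and for each $D>0$ there is a weak neighborhood $\mathcal U$ of $\mu$, with the following property.*

*Let the width and the desired outputs be arbitrary. Suppose that the empirical distribution of $\theta_1^0,\dots,\theta_q^0$ lies in $\mathcal U$ and that $\mathcal E(\mathbf w^0)\le D^2$. Then there is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, Assumption (A1′) implies (8), (9) and*

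$$\|\mathbf w^n-\mathbf w^\star\|_*\le2D\lambda^{-1/2}(1-\lambda\tau)^{n/2}$$

*for some global minimizer $\mathbf w^\star$. In particular, all the weights are bounded.*

*Remark 3* If the nodes are drawn independently from $\mu$, their empirical distribution lies in $\mathcal U$ except with probability exponentially small in $q$. This follows from Hoeffding's inequality applied to finitely many bounded test functions. Unlike Theorem 1, Theorem 2 gives no quantitative width, and $\tau_0$ may depend on $q$ and $\mathbf w^0$.

## Proofs

Assumptions (A2) and (A3) are in force. The letter $C$ denotes constants that depend only on $f,G,c_0,\dots,c_3$.

**Lemma 1** *There is $M=CK\ge\max\{2,K\}$ such that $\|\mathbf f\|\le M$ on $B$ and, for $\mathbf w,\mathbf w'\in\Omega$,*

$$\mathcal E\le M,\qquad M^{-1}\Lambda\,\mathcal E\le\|\mathbf h\|_*^2\le\max_l\|\mathbf h_l\|^2\le M\mathcal E, \tag{12}$$

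$$\|\mathbf h(\mathbf w')-\mathbf h(\mathbf w)\|_*+|\Lambda(\mathbf w')-\Lambda(\mathbf w)|\le M\|\mathbf w'-\mathbf w\|_*. \tag{13}$$

*If $\tau\le1/M$ and $\mathbf w,T(\mathbf w)\in\Omega$, then*

$$E(T(\mathbf w))\le E(\mathbf w)-\tau\|\mathbf h(\mathbf w)\|_*^2. \tag{14}$$

*Proof* On the convex set $\mathcal B$, the maps $\mathbf f$ and $\Phi$ and their first two derivatives have norm at most $C\sqrt K$. On the polydisc $|x_k|\le c_3$ we have $E\le CK$ and $\|\mathbf u\|\le C\sqrt K$, and $\mathbf u$ is a $C$-Lipschitz function of $\mathbf x$. By (A3),

$$C^{-1}\mathcal E\le\|P\mathbf u\|^2\le C\mathcal E,$$

and $\|P\mathbf u\|^2=\mathcal E$ if $G(t)=t$. Together with (3) and (5), this gives (12).

Put $\Delta=\mathbf w'-\mathbf w$ and $\mathbf x'=\mathbf x(\mathbf w')$. Taylor's formula on $\mathcal B$ gives

$$\|\mathbf x'-\mathbf x\|\le C\sqrt K\|\Delta\|_*,\qquad \Big\|\mathbf x'-\mathbf x-\frac1q\sum_l\Phi'(\theta_l)\Delta_l\Big\|\le C\sqrt K\|\Delta\|_*^2.$$

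Thus $\mathbf h_l$ changes by at most $CK(\|\Delta_l\|+\|\Delta\|_*)$. Each $|\xi^H\mathbf f(\mathbf v_l)|^2$ changes by at most $CK\|\Delta_l\|$. This proves (13).

Finally, Taylor's formula on the polydisc gives

$$E(\mathbf w')-E(\mathbf w)\le2\operatorname{Re}\mathbf u^H(\mathbf x'-\mathbf x)+C\|\mathbf x'-\mathbf x\|^2\le\frac2q\operatorname{Re}\mathbf h^H\Delta+M\|\Delta\|_*^2.$$

Taking $\Delta=-\tau\mathbf h$ yields (14). □

The next lemma is the step that fails for real networks. Its point is that the term of first order in $\tau$ does not contain $q$.

**Lemma 2** *The constant $M=CK$ can be chosen so that, for $\tau\le1/(4M)$, the map $T$ is injective on $\Omega$ and its real Jacobian satisfies*

$$\det DT(\mathbf w)\ge\exp\big(-3KM\tau-8pqM\tau^2\mathcal E(\mathbf w)\big),\qquad\mathbf w\in\Omega. \tag{15}$$

*Proof* Injectivity follows from (13) and $\tau M<1$. Differentiating $\mathbf h_l=\Phi'(\theta_l)^HP\mathbf u$ gives $D\mathbf h=A+Q$, where

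$$(A\Delta)_l=\big(\Phi''(\theta_l)\Delta_l\big)^HP\mathbf u,\qquad (Q\Delta)_l=\Phi'(\theta_l)^HP\,D\mathbf u[\Delta].$$

Since $\Phi$ is holomorphic, $A(i\Delta)=-iA\Delta$. Thus $A$ is similar to $-A$ as a real linear map, and $\operatorname{tr}A=0$. The map $Q$ factors through $\mathbb C^K$, so its real rank is at most $2K$.

After enlarging $C$, the bounds in the previous proof give $\|A\|^2\le M\mathcal E\le M^2$ and $\|Q\|\le M$. The real dimension of the weight space is $2(p+1)q\le4pq$. Hence

$$\operatorname{tr}D\mathbf h\le2KM,\qquad \|D\mathbf h\|_F^2\le8pqM\mathcal E+4KM^2,$$

where $\|\cdot\|_F$ is the Frobenius norm.

The map $D\mathbf h$ is $q/2$ times the real Hessian of $E$, so it is symmetric. The eigenvalues of $\tau D\mathbf h$ lie in $[-\frac12,\frac12]$, and on this interval $\log(1-s)\ge-s-s^2$. Therefore

$$\log\det DT\ge-\tau\operatorname{tr}D\mathbf h-\tau^2\|D\mathbf h\|_F^2,$$

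which implies (15). □

The following estimate is of the classical Cartan type, and the reduction to rays follows Brudnyi and Ganzburg (1973). We give the proof in order to track the constants. We use the inequality of Pólya (1928): for a monic complex polynomial of degree $j\ge1$, the set of real points where its modulus is at most $s$ has length at most $4s^{1/j}$.

**Lemma 3** *There is $C_1\ge1$, depending only on $f$ and $c_2$, such that with $\alpha=1/(C_1\log\Gamma)$,*

$$\operatorname{vol}\{\mathbf v\in B:|\xi^H\mathbf f(\mathbf v)|\le\varepsilon\}\le C_1p\,\varepsilon^\alpha\operatorname{vol}B \tag{16}$$

*for all $\xi\in\mathbb S$ and $0<\varepsilon\le1$.*

*Proof* Fix $0<\rho<1$. Let $\varphi$ be holomorphic in the unit disc, with $|\varphi|\le1$ and $|\varphi(0)|\ge e^{-b}$ for some $b\ge1$. Let $t_1,\dots,t_j$ be its zeros in $|t|\le(1+\rho)/2$. Jensen's formula gives $j\le C_\rho b$.

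Divide $\varphi$ by the factors $(t-t_i)/(1-\overline{t_i}t)$. The quotient is bounded by $1$, has modulus at least $e^{-b}$ at $0$, and has no zeros in $|t|\le(1+\rho)/2$. Apply Harnack's inequality to minus the logarithm of its modulus. After enlarging $C_\rho$, we obtain

$$|\varphi(t)|\ge e^{-C_\rho b}\prod_{i=1}^j|t-t_i|,\qquad|t|\le\rho.$$

It follows that $\{t\in[0,\rho]:|\varphi(t)|\le\varepsilon\}$ has length at most $4e\,\varepsilon^{1/(C_\rho b)}$. Indeed, this is trivial if $e^{C_\rho b}\varepsilon\ge1$. Otherwise the set is empty when $j=0$, and Pólya's inequality applies when $j\ge1$.

Now let $\psi=\xi^H\mathbf f$, and choose an interior point $\mathbf v'$ of $B$ with $|\psi(\mathbf v')|\ge\sigma/2$. For each $\mathbf v''\in\partial B$, the function $t\mapsto\psi(\mathbf v'+t(\mathbf v''-\mathbf v'))$ is holomorphic and bounded by $C\sqrt K$ on $\{t:\operatorname{dist}(t,[0,1])<r_0\}$. Here $r_0>0$ and $C\ge1$ depend only on $f$ and $c_2$.

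The Riemann map of this domain that fixes $0$ and has positive derivative there sends $[0,1]$ onto an interval $[0,\rho]$, and it is bi-Lipschitz on $[0,1]$. After division by $C\sqrt K$, the preceding estimate applies with $b\le C\log\Gamma$. So the set of $t\in[0,1]$ at which $|\psi|\le\varepsilon$ has length at most $C\varepsilon^{1/(C\log\Gamma)}$.

A uniformly distributed point of the convex body $B$ has the form $\mathbf v'+t(\mathbf v''-\mathbf v')$, where $t$ is independent of $\mathbf v''\in\partial B$ and has density $2p\,t^{2p-1}\le2p$. This proves (16). □

**Lemma 4** *For $0<\varepsilon\le1$,*

$$\operatorname{vol}\{\mathbf w\in\mathcal B^q:\Lambda(\mathbf w)<\varepsilon^2/8\}\le(6M/\varepsilon)^{2K}(4C_1p\,\varepsilon^\alpha)^{q/2}\operatorname{vol}(\mathcal B^q). \tag{17}$$

*Proof* We may assume $C_1p\,\varepsilon^\alpha\le1$. Choose an $\varepsilon/(2M)$-net of $\mathbb S$ with at most $(6M/\varepsilon)^{2K}$ points. If $\Lambda(\mathbf w)<\varepsilon^2/8$, then for some $\xi\in\mathbb S$ at least half of the nodes satisfy $|\xi^H\mathbf f(\mathbf v_l)|\le\varepsilon/2$. When $\xi$ is replaced by a nearest net point, these nodes satisfy the same inequality with $\varepsilon$ on the right. Apply (16) to each of them, and sum over the net and over the at most $2^q$ subsets of nodes. □

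We now prove Theorem 1. Since $(p/\delta)^{\log\Gamma}\ge\max\{2p,\sqrt K\}$ and $\lambda^\alpha=(\delta/p)^{C_0/C_1}$, we can choose $C_0$, with the stated dependence, so that

$$\lambda\le(2pM)^{-12},\qquad 4C_1p\,\lambda^{\alpha/4}\le e^{-4}\delta^2. \tag{18}$$

All numerical inequalities below follow from (7), (18) and $M\ge\max\{2,K\}$. In particular, $\tau\le1/(4M)$.

*Proof of (8)* Let $Z=\{\mathbf w\in\mathcal B^q:\Lambda(\mathbf w)<2M\lambda\}$. Apply Lemma 4 with $\varepsilon=\lambda^{1/4}$. As $2M\lambda\le\varepsilon^2/8$ and $6M/\varepsilon\le\lambda^{-1}$,

$$\operatorname{vol}Z\le\lambda^{-2K}e^{-2q}\delta^q\operatorname{vol}(\mathcal B^q). \tag{19}$$

Let $W_n$ be the compact set of initial values for which $\mathbf w^0,\dots,\mathbf w^n\in\Omega$ and $\Lambda(\mathbf w^j)\ge M\lambda$ for all $j<n$. By (12) and (14), on $W_n$ the first $n$ steps satisfy (8). Consequently

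$$\mathcal E(\mathbf w^j)\le M(1-\lambda\tau)^j\quad(j\le n),\qquad \sum_{j<n}\tau\,\mathcal E(\mathbf w^j)\le M/\lambda. \tag{20}$$

Using (12) and $1-\sqrt{1-s}\ge s/2$, we also obtain

$$\sum_{j=i}^{n-1}\max_l\|\theta_l^{j+1}-\theta_l^j\|\le\frac{2M}{\lambda}(1-\lambda\tau)^{i/2},\qquad i\le n. \tag{21}$$

Suppose that $n\tau\le\lambda^{-3/2}$. By Lemma 2 and (20), the map $T^n$ is injective on $W_n$, and there

$$\log\det DT^n\ge-3KM\lambda^{-3/2}-8pqM^2\tau/\lambda\ge-\frac q2-\frac q2.$$

The change of variables formula gives

$$\operatorname{vol}\{\mathbf w^0\in W_n:\mathbf w^n\in Z\}\le e^q\operatorname{vol}Z. \tag{22}$$

Put $m=\lfloor\lambda^2/\tau\rfloor$, so that $\lambda^2/2\le m\tau\le\lambda^2$. Call $n\ge0$ a *checkpoint* if it is a multiple of $m$ and $n\tau\le\lambda^{-3/2}$. There are at most $\lambda^{-4}$ checkpoints, and the last one, $N$, satisfies $N\tau\ge\lambda^{-3/2}/2$.

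Let $\mathcal N$ be the union of the sets in (22) over all checkpoints. By (19),

$$\operatorname{vol}\mathcal N\le\lambda^{-2K-4}e^{-q}\delta^q\operatorname{vol}(\mathcal B^q)\le\delta^q\operatorname{vol}(\mathcal B^q),$$

because $(2K+4)\log(1/\lambda)\le\lambda^{-2}\le q$.

Let $\mathbf w^0\notin\mathcal N$. We show by induction that $\Lambda(\mathbf w^n)\ge M\lambda$ whenever $\mathbf w^0,\dots,\mathbf w^n\in\Omega$. The induction hypothesis says that $\mathbf w^0\in W_n$. Let $i$ be the last checkpoint not exceeding $n$. Since $\mathbf w^0\in W_i\setminus\mathcal N$, we have $\Lambda(\mathbf w^i)\ge2M\lambda$. By (13), it suffices to show that $\|\mathbf w^n-\mathbf w^i\|_*\le\lambda$.

If $i<N$, then $n-i<m$, and (12) gives

$$\|\mathbf w^n-\mathbf w^i\|_*\le m\tau M\le\lambda.$$

If $i=N$, then (21) gives

$$\|\mathbf w^n-\mathbf w^N\|_*\le\lambda^{-2}\exp\big(-\lambda^{-1/2}/4\big)\le\lambda,$$

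since $\lambda^{-1/2}\ge4^6$. This completes the induction. Inequality (8) and the last assertion of Theorem 1 now follow from (12) and (14). □

*Proof of (9)–(11)* Under (A1), we have shown that $\mathbf w^0\in W_n$ for every $n$. By (21), the weights converge to some $\mathbf w^\star\in\Omega$ and satisfy (11). By (20), $E(\mathbf w^\star)=E^\star$. Since $E\ge E^\star$ everywhere, this proves (9). Finally, (12) and (20) give

$$\|\nabla_{\overline{\mathbf w}}E(\mathbf w^n)\|=q^{-1/2}\|\mathbf h(\mathbf w^n)\|_*\le\lambda M(1-\lambda\tau)^{n/2},$$

which implies (10). □

We turn to Theorem 2. Lemma 2 is no longer available, because a few nodes may be very large. Instead we follow individual nodes, uniformly over all possible histories of $\mathbf u$. For $\xi\in\mathbb S$, let

$$Y_\xi=\{\theta=(a,\mathbf v):\|\theta\|\le c_1,\ |\xi^H\mathbf f(\mathbf v)|\le\varepsilon\}.$$

Lemma 3 with $c_2=c_0c_1$ shows that $\sup_\xi\operatorname{vol}Y_\xi\to0$ as $\varepsilon\to0$. Since $\mu$ has a density, we can fix $\varepsilon>0$ so that

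$$\mu(X)<\beta/4\quad\text{for every Borel set $X$ with }\operatorname{vol}X\le\sup_\xi\operatorname{vol}Y_\xi. \tag{23}$$

**Lemma 5** *For any $S,R>0$ there are $\omega>0$ and a weak neighborhood $\mathcal U$ of $\mu$ with the following property. Let $\xi\in\mathbb S$, $n\ge0$ and $\mathbf b_0,\dots,\mathbf b_{n-1}\in\mathbb C^K$, with $\|\mathbf b_j\|\le\omega$ and $\sum_j\|\mathbf b_j\|\le S$. Let $X$ be the set of starting points $\theta^0$ for which the recursion*

$$\theta^{j+1}=\theta^j-\Phi'(\theta^j)^H\mathbf b_j$$

*satisfies $\|\theta^j\|\le R$ for $0\le j\le n$ and $\theta^n\in Y_\xi$. Then $\hat\mu(X)<\beta/4$ for every probability measure $\hat\mu\in\mathcal U$.*

*Proof* Suppose not. Then there are measures $\hat\mu_i\to\mu$ weakly, numbers $\omega_i\to0$, vectors $\xi_i$ and corresponding sets $X_i$ with $\hat\mu_i(X_i)\ge\beta/4$.

Encode the $i$th recursion by a function $\mathbf b^{(i)}$ on $[0,S]$. It equals $\mathbf b_j/\|\mathbf b_j\|$ on consecutive intervals of lengths $\|\mathbf b_j\|$, and it is zero afterwards. Passing to a subsequence, we may assume that $\xi_i\to\xi$ and that $\mathbf b^{(i)}\to\mathbf b$ weakly in $L^2$, with $\|\mathbf b(s)\|\le1$ almost everywhere. Consider the equation

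$$\dot\theta=-\Phi'(\theta)^H\mathbf b(s),\qquad0\le s\le S. \tag{24}$$

Its right side is antiholomorphic in $\theta$, so its real divergence is zero. By Liouville's formula, the time-$S$ map, which is injective on its open domain, preserves volume.

Let $F_i$ be the closure of $\bigcup_{k\ge i}X_k$, and let $F=\bigcap_iF_i$. A point of $F$ is a limit of points of $X_i$ along a subsequence. The associated polygonal paths, parametrized by the intervals above, lie in the ball of radius $R$. They are uniformly Lipschitz and satisfy

$$\dot\theta=-\Phi'(\theta)^H\mathbf b^{(i)}(s)+O(\omega_i).$$

By the Arzelà–Ascoli theorem, a further subsequence converges uniformly. Passing to the limit in the integrated equation shows that the limit solves (24), and its endpoint lies in $Y_\xi$.

Thus the time-$S$ map sends $F$ into $Y_\xi$. Hence $\operatorname{vol}F\le\operatorname{vol}Y_\xi$, and $\mu(F)<\beta/4$ by (23). On the other hand, the sets $F_i$ are closed and decreasing, and the portmanteau theorem gives $\mu(F_i)\ge\limsup_k\hat\mu_k(F_i)\ge\beta/4$. So $\mu(F)\ge\beta/4$, a contradiction. □

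*Proof of Theorem 2* Put

$$\lambda=\beta\varepsilon^2/2,\qquad L=2D/\sqrt\lambda,\qquad S=L/\sqrt\lambda,\qquad R=c_1+4L/\beta,$$

and take $\omega$ and $\mathcal U$ from Lemma 5. The function $E$ is smooth on the whole weight space. Hence there is $0<\tau_0<\min\{\omega/D,1/\lambda\}$ such that (14) holds for all $\tau\le\tau_0$ and all $\mathbf w$ in the compact ball $\|\mathbf w-\mathbf w^0\|_*\le L$.

We show by induction that $\mathbf w^n$ lies in this ball and that $\Lambda(\mathbf w^n)\ge\lambda$. Assume both statements for $j<n$, and put $e_j=\mathcal E(\mathbf w^j)^{1/2}=\|P\mathbf u(\mathbf w^j)\|$. By (14) and (5),

$$2e_j(e_j-e_{j+1})\ge\tau\|\mathbf h(\mathbf w^j)\|_*^2\ge\tau\sqrt\lambda\,e_j\|\mathbf h(\mathbf w^j)\|_*.$$

Therefore

$$\tau\sqrt\lambda\,e_j\le\|\mathbf w^{j+1}-\mathbf w^j\|_*\le2(e_j-e_{j+1})/\sqrt\lambda. \tag{25}$$

This also holds if $e_j=0$, since then $\mathbf h(\mathbf w^j)=0$. Summation gives

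$$\sum_{j<n}\|\mathbf w^{j+1}-\mathbf w^j\|_*\le L,\qquad\sum_{j<n}\tau e_j\le S.$$

In particular, $\mathbf w^n$ lies in the ball.

The average path length of a node up to time $n$ is at most $L$. So at most $\beta q/4$ nodes have path length greater than $4L/\beta$. By (A1′), at least $3\beta q/4$ nodes therefore satisfy both $\|\theta_l^n\|\le c_1$ and $\|\theta_l^j\|\le R$ for all $j\le n$.

Apply Lemma 5 with $\mathbf b_j=\tau P\mathbf u(\mathbf w^j)$ and with $\hat\mu$ the initial empirical distribution. For each $\xi\in\mathbb S$, fewer than $\beta q/4$ of these nodes end in $Y_\xi$. Thus at least $\beta q/2$ nodes satisfy $|\xi^H\mathbf f(\mathbf v_l^n)|>\varepsilon$, and $\Lambda(\mathbf w^n)\ge\lambda$. This completes the induction.

Now (5) and (14) give (8), so $e_n\le D(1-\lambda\tau)^{n/2}$. Summing (25) over $j\ge n$ gives the convergence of the weights, the stated rate and (9). □

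## An example

Take $p=K=1$, $z^1=1$, $d_1=-1$, $f(t)=t^2$ and $G(t)=t$. Then $\min E=0$, over the reals as well as over the complex numbers. The iteration is

$$a_l\leftarrow a_l-\tau\overline{v_l}^{\,2}u,\qquad v_l\leftarrow v_l-2\tau\overline{a_l}\,\overline{v_l}\,u,\qquad u=1+\frac1q\sum_la_lv_l^2.$$

We start from $|a_l-1|\le r$ and $|v_l|\le r$, where $0<r\le1/4$.

*Real weights.* Let $\tau\le1/8$. We claim that $\frac12\le a_l^n\le\frac54$ and $|v_l^n|\le r(1-\tau)^n$ for all $n$. While these bounds hold, $1\le u\le2$, so $v_l$ is multiplied by a number in $[1-5\tau,1-\tau]$. Also, $a_l$ is nonincreasing and loses at most $2r^2\le1/8$ in total. The claim follows by induction.

Thus the weights are bounded and $E(\mathbf w^n)\to1$, at every width and from a whole box of initial values. The real analogues of Theorems 1 and 2 are false.

*Complex weights.* Here (A1′) can be verified. We have $E(\mathbf w^0)\le4$. Choose $\tau\le1/8$ so small that, on the ball $\|\mathbf w\|_*\le10$, inequality (14) holds and $\tau\|\mathbf h\|_*\le1$. Let $A_n$ and $V_n$ be the root mean squares of the $|a_l^n|$ and of the $|v_l^n|$. Suppose that $\mathbf w^0,\dots,\mathbf w^{n-1}$ lie in this ball.

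If $V_j\ge1$, then $\Lambda(\mathbf w^j)\ge V_j^4\ge1$, and (25) holds with $\lambda=1$. The total length of such steps is therefore at most $4$. Considering the last $j<n$ with $V_j<1$, we get $V_n\le1+1+4=6$.

In the increment of $2|a_l|^2-|v_l|^2$, the terms linear in $\tau$ cancel. Hence, by (14),

$$2A_n^2-V_n^2\le2A_0^2+2\tau^2\sum_{j<n}\|\mathbf h(\mathbf w^j)\|_*^2\le\frac{25}8+8\tau<5.$$

So $A_n^2<21$ and $\|\mathbf w^n\|_*^2<57$. By induction these bounds hold for all $n$, and (A1′) follows with $\beta=1/2$ and $c_1=11$.

Now draw the nodes independently and uniformly from the bidisc $|a-1|\le r$, $|v|\le r$. By Theorem 2, with probability tending to one as $q\to\infty$, the error tends to zero geometrically for all sufficiently small $\tau$. This training is not lazy. Initially $\Lambda(\mathbf w^0)\le r^4$, whereas $x_1(\mathbf w^\star)=-1$ and the Cauchy–Schwarz inequality give $\Lambda(\mathbf w^\star)\ge1/21$, however small $r$ is.

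## Conclusion

For wide fully complex-valued networks, the boundedness assumption that was known to yield a stationary point yields a global minimizer, at a geometric rate valid from the first iteration. The reason is that holomorphy prevents the hidden nodes from concentrating where their features degenerate.

The results have three limitations. Boundedness is weakened but not removed in general. The required width depends on the assumed bounds, so nothing new is claimed for narrow networks. The learning rate in Theorem 1 is smaller than monotonicity alone requires, by a factor independent of the width. We do not know whether (A1′) holds automatically for all entire activations.

## References

Absil PA, Mahony R, Andrews B (2005) Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim 16:531–547

Brudnyi YA, Ganzburg MI (1973) On an extremal problem for polynomials in n variables. Math USSR Izv 7:345–356

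Chen Z, Vanden-Eijnden E, Bruna J (2022) On feature learning in neural networks with global convergence guarantees. arXiv:2204.10782

Chizat L, Bach F (2018) On the global convergence of gradient descent for over-parameterized models using optimal transport. Adv Neural Inf Process Syst 31

Chizat L, Oyallon E, Bach F (2019) On lazy training in differentiable programming. Adv Neural Inf Process Syst 32

Du SS, Jin C, Lee JD, Jordan MI, Póczos B, Singh A (2017) Gradient descent can take exponential time to escape saddle points. Adv Neural Inf Process Syst 30

Du SS, Zhai X, Póczos B, Singh A (2019) Gradient descent provably optimizes over-parameterized neural networks. International Conference on Learning Representations

Ibragimov S, Jentzen A (2026) Unified convergence analysis for gradient descent optimization methods in the training of deep neural networks. arXiv:2607.04233

Kim T, Adali T (2003) Approximation by fully complex multilayer perceptrons. Neural Comput 15:1641–1666

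Lee JD, Simchowitz M, Jordan MI, Recht B (2016) Gradient descent converges to minimizers. arXiv:1602.04915

Liu X (2021) Neural networks with complex-valued weights have no spurious local minima. arXiv:2103.07287

Mei S, Montanari A, Nguyen PM (2018) A mean field view of the landscape of two-layer neural networks. Proc Natl Acad Sci USA 115:E7665–E7671

Petit R, Poon C, Peyré G (2026) On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775

Pólya G (1928) Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. Sitzungsber Preuss Akad Wiss, 228–232

Polyak BT (1963) Gradient methods for the minimisation of functionals. USSR Comput Math Math Phys 3:864–878

Tsipory M, Gaash O, Harel I, Srebro N, Soudry D (2026) Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775

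Wang Y (2026) Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364

Witten E (2011) Analytic continuation of Chern–Simons theory. AMS/IP Stud Adv Math 50:347–446

Xu D, Zhang H, Mandic DP (2015) Convergence analysis of an augmented algorithm for fully complex-valued neural networks. Neural Netw 69:44–50

Zhang H, Liu X, Xu D, Zhang Y (2014) Convergence analysis of fully complex backpropagation algorithm based on Wirtinger calculus. Cogn Neurodyn 8:261–266

Zhang SY, Peyré G (2026) Global exponential convergence of two-layer linear network training. arXiv:2610.09356
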